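\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\1}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}
\title{Polynomial-time computation of the exact $p$-value of Kulldorff's scan statistic over all intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent counts with total $N$, and let $\cZ$ be a family of $M$ sets of indices, called windows.
We give a recursion for the conditional probability, given $N$, that no window sum exceeds its threshold.
It applies when $\cZ$ contains the union and the intersection of any two overlapping windows and the thresholds are submodular.
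Its cost is polynomial in $n$, $M$ and $N$, however large the windows are.
In particular, the exact $p$-value of Kulldorff's temporal scan statistic over all intervals is obtained in $O(n^3N^2)$ arithmetic operations for arbitrary baselines.
For this problem, the chordal graph method of Kuriki, Takahashi and Hara amounts to complete enumeration.
The same bound holds for the two-sided scan over all intervals and for the scan over all arcs of a circle.
For normal and gamma observations, the recursion over intervals consists of $O(n^3)$ one-dimensional convolutions.
For $N$ uniform points and convex lower bounds on their spacings, it gives an exact formula in $O(N^4)$ operations.
In contrast, when a maximum window length is part of the input and the baselines may be unequal, computing the exact $p$-value is \#P-hard.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X_i$, $i\in V=\{1,\ldots,n\}$, be independent random variables with values in $\{0,1,2,\ldots\}$.
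For a vector $x$ and $Z\subset V$, write $x_Z=(x_i)_{i\in Z}$ and $x(Z)=\sum_{i\in Z}x_i$.
Let $\cZ$ be a family of $M$ nonempty subsets of $V$, the \emph{windows}, with real thresholds $b(Z)$.
This paper is about the exact evaluation of
\begin{equation}
\label{target}
 P\bigl(X(Z)\le b(Z)\ \mbox{for all } Z\in\cZ \,\big|\, X(V)=N\bigr).
\end{equation}

The problem comes from the detection of disease clusters.
There $X_i$ is the number of cases in period or district $i$, and is Poisson distributed.
Under the null hypothesis, its mean is proportional to a known baseline $\lambda_i>0$.
A window that has a fraction $p=\lambda(Z)/\lambda(V)$ of the baseline and contains $y$ cases receives the log likelihood ratio score of \cite{Kulldorff97},
\begin{equation}
\label{kulldorff}
 \Phi(p,y)=\begin{cases}
 \displaystyle y\log\frac{y}{Np}+(N-y)\log\frac{N-y}{N(1-p)} & (y>Np),\\
 0 & (y\le Np).\end{cases}
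\end{equation}
The scan statistic is the largest score, and its conditional distribution function has the form (\ref{target}).
When neither the onset nor the duration of an outbreak is known, $\cZ$ consists of all intervals.
This is the scan with a variable window, also known as the test against an epidemic alternative \citep{Levin-Kline85,Loader91,Yao93,Nagarwalla96}.
It is calibrated by asymptotic approximations or by simulation; see \cite{Siegmund-Venkatraman95}, \cite{Naiman-Priebe01} and the review of \cite{Walther22}.

Exact methods are known for several neighboring problems.
If one endpoint of the interval is fixed, or if the threshold is linear in its length, a one-dimensional Markov chain suffices \citep{Worsley86,Mercier-Daudin01}.
For prescribed window lengths there are sums of determinants \citep{Huntington-Naus75} and Markov chain embeddings \citep{Fu-etal12,Wu-etal13}, which are exponentially large in general.
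The recent algorithms of \cite{Abraham26} concern tests of other kinds, such as those based on a sum over cells or on cumulative counts.

The closest work is that of \cite{Kuriki-etal15}.
They evaluate (\ref{target}) for arbitrary windows by summing along the cliques of a chordal graph in which each window is a clique.
For intervals of length at most $L$, this takes $O(N^{L+1})$ summations per clique.
For all intervals the graph is complete, and all $\binom{N+n-1}{n-1}$ outcomes are visited.
They name the restriction to small windows and small totals as the limitation of their method.

We remove both restrictions for the scan over all intervals, and more generally for every family that is closed under unions and intersections of overlapping windows.
The results are as follows.
\begin{itemize}
\item[(i)]
For such a family and submodular thresholds, (\ref{target}) is computed in time polynomial in $n$, $M$ and $N$ (Theorems \ref{thm:recursive} and \ref{thm:cost}).
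\item[(ii)]
For Kulldorff's statistic over all intervals, the exact $p$-value and the exact conditional power take $O(n^3N^2)$ arithmetic operations.
With equal baselines, the $p$-value takes $O(n^2N^2)$ (Theorem \ref{thm:kulldorff}).
The bound $O(n^3N^2)$ also holds for the two-sided and circular scans (Theorem \ref{thm:circle}).
\item[(iii)]
For $N$ uniform points $T_1<\cdots<T_N$ and a convex nondecreasing sequence $d_\ell$ with $d_0=0$, the probability that $T_{i+\ell}-T_i\ge d_\ell$ for all $i$ and $\ell$ takes $O(N^4)$ operations (Theorem \ref{thm:uniform}).
\item[(iv)]
For Kulldorff's statistic over intervals of length at most $L$, with $L$ and the baselines as input, the problem is \#P-hard (Theorem \ref{thm:hard}).
Thus the closure assumption in (i) cannot simply be dropped, even for intervals.
\end{itemize}
To our knowledge, no polynomial-time exact method was known for the problems in (ii).

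The method uses no Markov property.
We start from inclusion--exclusion, with the terms grouped into connected clusters.
This is the cluster method of \cite{Goulden-Jackson79}, and it is related to the deletion recursion for lattice gases \citep{Scott-Sokal05}.
Other reductions of inclusion--exclusion were developed for multiple testing by \cite{Naiman-Wynn97}.
In general the cluster weights are no easier to compute than (\ref{target}).
Our observation is that, for submodular thresholds, a cluster can occupy a window only when the window sum is \emph{above} its threshold, whereas an accepted configuration has its sum \emph{at or below} it.
One equation therefore determines both unknowns.
The proof uses the uncrossing argument of submodular optimization \citep{Edmonds-Giles77}, and the separation by supports resembles the Wiener--Hopf factorization \citep[Chapter XII]{Feller71}.

Section \ref{sec:recursive} derives the recursion and counts its operations.
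Section \ref{sec:structure} applies it to likelihood ratio statistics.
Section \ref{sec:hard} proves the hardness result.
Section \ref{sec:examples} gives examples, and Section \ref{sec:summary} lists what remains open.

\section{Recursive computation of conditional probabilities}
\label{sec:recursive}

Let $\rho_i(y)=P(X_i=y)$.
Convolution is denoted by $*$, and its unit by $\delta$.
Given a vector $x$, a window $Z$ is called \emph{violated} if $x(Z)>b(Z)$.

\subsection{The case where $n=3$}

Take the four windows $\{2\}$, $\{1,2\}$, $\{2,3\}$ and $V$, with thresholds satisfying $b_{123}+b_2\le b_{12}+b_{23}$.
If both pairs are violated and $\{2\}$ is not, then
\[
 x(V)=(x_1+x_2)+(x_2+x_3)-x_2>b_{12}+b_{23}-b_2\ge b_{123}.
\]
So, as long as $V$ is not violated, the last term of inclusion--exclusion for the two pairs vanishes, and the indicator of no violation is
\[
 \1\{x_2\le b_2\}\bigl(1-\1\{x_1+x_2>b_{12}\}-\1\{x_2+x_3>b_{23}\}\bigr).
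\]
Let $G_2$ be $\rho_2$ restricted to $y\le b_2$.
Let $K_{12}$ be $\rho_1*G_2$ restricted to $y>b_{12}$, and define $K_{23}$ similarly.
For $y\le b_{123}$, the probability that there is no violation and $X(V)=y$ is
\[
 (\rho_1*G_2*\rho_3-K_{12}*\rho_3-\rho_1*K_{23})(y).
\]
Every table here has a single argument, although the windows overlap.

\subsection{The case of general $n$}

The following notions are standard in combinatorial optimization.

\begin{definition}
\label{def:intersecting}
The family $\cZ$ is called intersecting if $Z\cup Z'$ and $Z\cap Z'$ belong to $\cZ$ whenever $Z,Z'\in\cZ$ and $Z\cap Z'\ne\emptyset$.
The threshold function $b$ is then called submodular if, for all such pairs,
\[
 b(Z\cup Z')+b(Z\cap Z')\le b(Z)+b(Z').
\]
\end{definition}

The intervals of $V$ form an intersecting family.
So do the connected subsets of a tree, such as a river network; a tree with $r\ge2$ leaves has at most $n^r$ of them.
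If $f$ is concave and all $\lambda_i$ are positive, then
\begin{equation}
\label{concave}
 b(Z)=f(\lambda(Z))
\end{equation}
is submodular.
Indeed, $\lambda(Z)$ and $\lambda(Z')$ lie between $\lambda(Z\cap Z')$ and $\lambda(Z\cup Z')$, and the two pairs have the same sum.

In this section $\cZ$ is intersecting and $b$ is submodular.
For any $W\subset V$, let $g_W(x)$ be the indicator that no window contained in $W$ is violated, and put
\[
 G_W(y)=E\bigl[g_W(X)\1\{X(W)=y\}\bigr],\qquad G_\emptyset=\delta.
\]
The probability (\ref{target}) equals $G_V(N)/(\rho_1*\cdots*\rho_n)(N)$.
By the next proposition, it is enough to know $G_Z$ for windows $Z$.

\begin{proposition}
\label{prop:components}
Let $Z_1,\ldots,Z_r$ be the maximal windows contained in $W$.
Then $G_W$ is the convolution of $G_{Z_1},\ldots,G_{Z_r}$ and of the $\rho_i$ with $i\in W\setminus\bigcup_jZ_j$.
\end{proposition}

\begin{proof}
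If two of the $Z_j$ met, their union would be a larger window in $W$.
So they are disjoint.
The claim follows from $g_W=\prod_jg_{Z_j}$ and independence.
\end{proof}

A violated window is \emph{minimal} if no window properly contained in it is violated.
A nonempty family of sets is \emph{connected} if the graph that joins two members whenever they meet is connected.

\begin{proposition}
\label{prop:union}
For every real vector $x$, the union of a connected family of minimal violated windows is a violated window.
\end{proposition}

\begin{proof}
Let $e(Z)=x(Z)-b(Z)$.
Add the members one at a time, so that each new member $A$ meets the union $U$ of the earlier ones.
Suppose inductively that $U$ is a violated window.
If $A\subset U$, nothing changes.
Otherwise $U\cap A$ is a window properly contained in $A$, and so $e(U\cap A)\le0$.
The set $U\cup A$ is a window, and submodularity gives
\[
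 e(U\cup A)\ge e(U)+e(A)-e(U\cap A)>0. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:recursive}
Let $\cZ$ be intersecting, $b$ submodular, and the $X_i$ independent.
In each window $Z$ choose any point $v=v(Z)$.
Define $H_Z$ and $K_Z$, in increasing order of $|Z|$, by
\begin{align}
 H_Z&=\rho_v*G_{Z\setminus\{v\}}-\sum_{U\in\cZ:\ v\in U\subsetneq Z}K_U*G_{Z\setminus U},
\label{H}\\
 K_Z(y)&=H_Z(y)\,\1\{y>b(Z)\}.
\label{K}
\end{align}
Then
\begin{equation}
\label{G}
 G_Z(y)=H_Z(y)\,\1\{y\le b(Z)\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$.
For $W\subset V$, let $\cM_W$ be the family of minimal violated windows contained in $W$.
It depends only on $x_W$, and it is empty exactly when $g_W=1$.
Therefore
\begin{equation}
\label{incexc}
 g_W=\sum_{\cA\subset\cM_W}(-1)^{|\cA|}.
\end{equation}
For nonempty $U\subset V$, define a function of $x_U$ by
\[
 \kappa_U=\sum_{\cA}(-1)^{|\cA|-1},
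\]
where the sum is over the connected families $\cA\subset\cM_U$ with union $U$.

Let $v\in W$.
The families in (\ref{incexc}) that do not cover $v$ contribute $g_{W\setminus\{v\}}$.
Every other family splits uniquely into a connected family, whose union $U$ contains $v$, and an arbitrary subfamily of $\cM_{W\setminus U}$.
Hence
\begin{equation}
\label{cluster}
 g_W=g_{W\setminus\{v\}}-\sum_{U:\ v\in U\subset W}\kappa_U\,g_{W\setminus U}.
\end{equation}
Up to here we have used no assumption on $\cZ$ or $b$.

By Proposition \ref{prop:union}, $\kappa_U=0$ unless $U$ is a violated window.
Take $W=Z$ and move the term $U=Z$ to the left:
\begin{equation}
\label{pointwise}
 g_Z+\kappa_Z=g_{Z\setminus\{v\}}-\sum_{U\in\cZ:\ v\in U\subsetneq Z}\kappa_U\,g_{Z\setminus U}.
\end{equation}
Put $\widetilde K_U(y)=E[\kappa_U(X)\1\{X(U)=y\}]$.
Multiply (\ref{pointwise}) by $\1\{x(Z)=y\}$ and take expectations.
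The factors in each product depend on disjoint sets of coordinates, so
\[
 G_Z+\widetilde K_Z=\rho_v*G_{Z\setminus\{v\}}-\sum_{U\in\cZ:\ v\in U\subsetneq Z}\widetilde K_U*G_{Z\setminus U}.
\]
Suppose inductively that $\widetilde K_U=K_U$ for all smaller windows.
Then the right-hand side is $H_Z$.
On the left, $G_Z$ vanishes for $y>b(Z)$ and $\widetilde K_Z$ vanishes for $y\le b(Z)$.
This proves both (\ref{G}) and $\widetilde K_Z=K_Z$.
\end{proof}

By Proposition \ref{prop:components}, the right-hand side of (\ref{H}) involves only tables of smaller windows, so the theorem is an algorithm.
For intervals we take $v$ to be the right endpoint and obtain
\begin{equation}
\label{interval}
 H_{[i,j]}=G_{[i,j-1]}*\rho_j-\sum_{u=i+1}^{j}G_{[i,u-1]}*K_{[u,j]}.
\end{equation}
If moreover $\rho_i=\rho$ for all $i$ and the threshold $b_\ell$ depends only on the length $\ell$, then the tables depend only on $\ell$, and
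\begin{equation}
\label{iid}
 G_\ell+K_\ell=H_\ell=\rho*G_{\ell-1}-\sum_{j=1}^{\ell-1}K_j*G_{\ell-j},\qquad G_0=\delta.
\end{equation}
In terms of generating functions, this is the factorization
\[
 \Bigl(\sum_{\ell\ge0}z^\ell G_\ell\Bigr)*\Bigl(\delta-z\rho+\sum_{\ell\ge1}z^\ell K_\ell\Bigr)=\delta,
\]
with $G_\ell$ and $K_\ell$ supported on opposite sides of the curve $y=b_\ell$.

\begin{theorem}
\label{thm:cost}
Under the assumptions of Theorem \ref{thm:recursive}, the probability (\ref{target}) is obtained with
\begin{itemize}
\item[(a)] $O(nM^2N^2)$ arithmetic operations on table entries in general;
\item[(b)] $O(n^3N^2)$ operations if $\cZ$ consists of all intervals;
\item[(c)] $O(n^2N^2)$ operations in the setting of (\ref{iid}).
\end{itemize}
If each $\rho_i$ is given on $\{0,\ldots,N\}$, up to a constant factor, by rational numbers, then the exact value is obtained in time polynomial in $n$, $M$, $N$ and the length of the input.
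\end{theorem}

\begin{proof}
Only the arguments $0\le y\le N$ are needed, so a convolution takes $\binom{N+2}{2}$ multiplications.
The equations (\ref{H}) have at most $M^2$ terms in all.
By Proposition \ref{prop:components}, each term has at most $n$ factors, and these are identified in time polynomial in $n$ and $M$.
This gives (a).
The equations (\ref{interval}) contain $\binom{n+2}{3}$ convolutions, and (\ref{iid}) contains $\binom{n+1}{2}$.
This gives (b) and (c).

Each table with index $W$ is linear in each $\rho_i$, $i\in W$, and rescaling $\rho_i$ does not change (\ref{target}).
We may therefore assume that the $\rho_i(y)$, $y\le N$, are integers bounded by some $D$.
Since $|\kappa_U|\le2^M$, all entries of $G_W$ and $K_U$ are integers of absolute value at most $2^M((N+1)D)^n$.
They have polynomially many digits.
\end{proof}

\subsection{Continuous distributions}
\label{subsec:continuous}

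The identity (\ref{pointwise}) holds for every real vector $x$.
Suppose that $X_i$ has a density $\rho_i$ and that the convolutions of these densities are finite everywhere, as they are for normal and gamma distributions.
Define $G_W(y)$ as the integral of $g_W(x)\prod_{i\in W}\rho_i(x_i)$ over the hyperplane $x(W)=y$, with Lebesgue measure on $|W|-1$ of the coordinates.
Define $\widetilde K_U$ in the same way.
By Fubini's theorem, Proposition \ref{prop:components} and Theorem \ref{thm:recursive} hold as stated.

For example, let the $X_i$ be standard normal, and let $b_\ell=c\sqrt\ell$ with $c\ge0$.
Then (\ref{iid}) gives
\[
 P\Bigl(\max_{1\le i\le j\le n}\frac{X_i+\cdots+X_j}{\sqrt{j-i+1}}\le c\Bigr)=\int G_n(y)\,dy
\]
after $O(n^2)$ one-dimensional convolutions.
As a function of $n$, this is also the survival function of the run length of the one-sided likelihood ratio detector \citep[cf.][]{Siegmund-Venkatraman95}.
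The thresholds $c\sqrt\ell+\sqrt{2\ell\log(n/\ell)}$ of \cite{Dumbgen-Spokoiny01} are concave for $c\ge0$, so they are covered too.

For uniform points in continuous time, the integrals can be carried out exactly.
For a power series $S$ in $s$, let $[S]_{<\ell}$ be the sum of its terms of degree less than $\ell$.

\begin{theorem}
\label{thm:uniform}
Let $T_1<\cdots<T_N$ be the order statistics of $N\ge2$ independent uniform points in $[0,1]$.
Let $0=d_0\le d_1\le\cdots\le d_{N-1}\le1$ be a convex sequence.
Starting from $A_0=1$, define for $\ell=1,\ldots,N-1$
\begin{align*}
 S_\ell&=A_{\ell-1}-\sum_{j=1}^{\ell-1}B_jA_{\ell-j}, &
 Q_\ell&=[e^{sd_\ell}S_\ell]_{<\ell},\\
 A_\ell&=e^{-sd_\ell}Q_\ell, & B_\ell&=S_\ell-A_\ell.
\end{align*}
If $Q_{N-1}=\sum_ja_js^j$, then
\begin{equation}
\label{uniform}
 P(T_{i+\ell}-T_i\ge d_\ell\ \mbox{for all } i,\ell)
 =\sum_{j=0}^{N-2}\frac{N!}{(N-j)!}\,a_j\,(1-d_{N-1})^{N-j}.
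\end{equation}
The right-hand side takes $O(N^4)$ arithmetic operations.
\end{theorem}

\begin{proof}
Apply (\ref{pointwise}) to the negatives of the $N-1$ spacings $T_{i+1}-T_i$, with the concave thresholds $-d_\ell$.
Integrate each spacing against the weight $\rho=\1_{(0,\infty)}$, and index the tables by the sum $y$ of the spacings.
The integrals are over bounded simplices and grow polynomially in $y$.
We obtain (\ref{iid}), where now $G_\ell$ vanishes below $d_\ell$ and $K_\ell$ vanishes outside $[0,d_\ell]$.

We show by induction that $G_\ell$ agrees on $(d_\ell,\infty)$ with a polynomial of degree less than $\ell$.
The term $\rho*G_{\ell-1}$ has this property, being $\rho$ for $\ell=1$ and a primitive of $G_{\ell-1}$ otherwise.
Convexity and $d_0=0$ give $d_j+d_{\ell-j}\le d_\ell$.
So for $y>d_\ell$, the integral
\[
 (K_j*G_{\ell-j})(y)=\int_0^{d_j}K_j(t)\,G_{\ell-j}(y-t)\,dt
\]
evaluates $G_{\ell-j}$ only where it is polynomial.
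This completes the induction.
Write
\[
 G_\ell(y)=\sum_{j=0}^{\ell-1}a_{\ell j}\frac{(y-d_\ell)^{\ell-1-j}}{(\ell-1-j)!},\qquad y>d_\ell.
\]

Let a hat denote the Laplace transform.
Then $s^\ell\widehat G_\ell=e^{-sd_\ell}\sum_ja_{\ell j}s^j$.
Since $K_\ell$ has compact support, $s^\ell\widehat K_\ell$ is a power series divisible by $s^\ell$.
Suppose that $A_j=s^j\widehat G_j$ and $B_j=s^j\widehat K_j$ for the smaller indices $j$.
As $\widehat\rho=1/s$, equation (\ref{iid}) gives $s^\ell\widehat G_\ell+s^\ell\widehat K_\ell=S_\ell$.
Multiplying by $e^{sd_\ell}$ and truncating, we find $Q_\ell=\sum_ja_{\ell j}s^j$.
Hence $A_\ell=s^\ell\widehat G_\ell$ and $B_\ell=s^\ell\widehat K_\ell$.

The joint density of $T_1$ and the spacings is $N!$ on a simplex.
The required probability is therefore $N!\int_0^1(1-y)G_{N-1}(y)\,dy$, which is (\ref{uniform}).
All series may be truncated modulo $s^{N-1}$, and there are $O(N^2)$ products.
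\end{proof}

For $N=3$ we have $S_2=e^{-2sd_1}$, and (\ref{uniform}) becomes $(1-d_2)^3+3(d_2-2d_1)(1-d_2)^2$.

\section{Extraction of submodular structure}
\label{sec:structure}

\subsection{One-sided likelihood ratio statistics}

Suppose that $X_i$ has probability function or density
\[
 \exp\{\theta_ix-\lambda_i\psi(\theta_i)\}\,h_i(x),
\]
where the $\lambda_i>0$ are known and the $\theta_i$ lie in a common interval.
This covers the Poisson, binomial and negative binomial distributions, the normal distribution with known variance, and the gamma distribution with known shape.
These are the five families considered by \cite{Kuriki-etal15}.

Fix the total $N$, and let $\Lambda=\lambda(V)$ and $m=N/\Lambda$.
Assume that $\psi^*(m)=\sup_\theta\{\theta m-\psi(\theta)\}$ is finite.
For a window with $\lambda(Z)=t$ and $X(Z)=y$, the log likelihood ratio for a raised parameter in $Z$ is
\begin{equation}
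\label{lrt}
 \varphi(t,y)=\sup_{\theta\ge\theta'}\bigl\{\theta y-t\psi(\theta)+\theta'(N-y)-(\Lambda-t)\psi(\theta')\bigr\}-\Lambda\psi^*(m).
\end{equation}
In the Poisson case, $\psi(\theta)=e^\theta$ and $\varphi(t,y)=\Phi(t/\Lambda,y)$.

\begin{proposition}
\label{prop:lrt}
For every $c\ge0$ there is a finite concave function $f$ on $[0,\Lambda]$, with $f(t)\ge mt$, such that $\varphi(t,y)\le c$ if and only if $y\le f(t)$.
\end{proposition}

\begin{proof}
The condition $\varphi(t,y)\le c$ consists of one inequality for each pair $\theta\ge\theta'$.
For $\theta=\theta'$, the inequality always holds.
For $\theta>\theta'$, it says that $y$ is at most an affine function of $t$.
Let $f$ be the infimum of these functions.
At $y=mt$, the expression in braces in (\ref{lrt}) is
\[
 t\{\theta m-\psi(\theta)\}+(\Lambda-t)\{\theta'm-\psi(\theta')\}\le\Lambda\psi^*(m).
\]
Hence $f(t)\ge mt$, and $f$ is finite and concave.
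\end{proof}

By (\ref{concave}), Theorem \ref{thm:recursive} thus applies to all five families.
The function $f$ need not be computed, since (\ref{K}) and (\ref{G}) only ask whether $\varphi(\lambda(Z),y)>c$.
We record the Poisson case.

\begin{theorem}
\label{thm:kulldorff}
For independent Poisson counts with arbitrary positive baselines, the conditional probability given $N$ that Kulldorff's scan statistic over all intervals exceeds $c$ takes $O(n^3N^2)$ arithmetic operations.
This holds under the null hypothesis and under any other positive means.
Under the null hypothesis with equal baselines, $O(n^2N^2)$ operations suffice.

For any intersecting family, if the baselines, the means and $e^c$ are rational, the exact probability is computed in time polynomial in $n$, $M$, $N$ and the length of the input.
The same statements hold for the probability that the statistic is at least $c$.
\end{theorem}

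\begin{proof}
We may assume $c\ge0$.
Apply Proposition \ref{prop:lrt} and Theorem \ref{thm:cost}, with $\rho_i(y)$ proportional to $\mu_i^y/y!$, where $\mu_i$ is the mean of $X_i$.
Under the null hypothesis we may take $\mu_i=\lambda_i$.
For rational $p$ and integer $y$, the number $\exp\Phi(p,y)$ is rational and has polynomial length, so the comparisons with $e^c$ are exact.
Finally, the scores take finitely many values.
So for $c>0$, the inequality $\Phi\ge c$ is equivalent to $\Phi>c'$ for a slightly smaller $c'$.
\end{proof}

For uniform points, give the window $(T_i,T_{i+\ell}]$ the score $\Phi(T_{i+\ell}-T_i,\ell)$.
This score is at most $c>0$ exactly when $T_{i+\ell}-T_i\ge q_\ell$, where
\begin{equation}
\label{q}
 q_\ell=\min\{p\ge0\mid\Phi(p,\ell)\le c\}.
\end{equation}
By (\ref{lrt}), $\Phi$ is jointly convex and nondecreasing in its second argument.
Hence $q_\ell$ is convex and nondecreasing, with $q_0=0$.
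Theorem \ref{thm:uniform} therefore gives the exact null distribution of this scan over all pairs of order statistics.

\subsection{Two-sided and circular scans}

Place $V$ on a circle, with $n\ge2$.
An \emph{arc} is a nonempty set of cyclically consecutive points other than $V$.
Arcs are the natural windows for seasonal clustering.
They also describe the two-sided test on a line.
Indeed, the two-sided score of an interval is $\max\{\varphi(t,y),\varphi(\Lambda-t,N-y)\}$, and the arcs are exactly the proper intervals and their complements.
In both problems we need the conditional probability of the event
\begin{equation}
\label{arcs}
 X(Z)\le f(\lambda(Z))\quad\mbox{for all arcs } Z.
\end{equation}

Two arcs can meet in two pieces, so the arcs are not an intersecting family.
We overcome this by dividing each constraint between an arc and its complement.
Let $F(t)=f(t)-mt$, and put
\[
 F_+(t)=\sup_{0\le u\le t}F(u),\qquad F_-(t)=\sup_{\Lambda-t\le u\le\Lambda}F(u).
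\]
Both functions are nonnegative, nondecreasing and concave.
Write $w_i=x_i-m\lambda_i$.
Call an arc $Z$ \emph{high} if $w(Z)>F_+(\lambda(Z))$, and \emph{low} if $w(Z)<-F_-(\lambda(Z))$.
In this subsection, violated means high or low.

\begin{theorem}
\label{thm:circle}
Let the $X_i$ be independent counts, and let $f$ be concave with $f(t)\ge mt$.
For each arc $Z$, compute $H_Z$ by (\ref{interval}), reading the indices cyclically.
Let $K_Z$ be its restriction to the values of $y$ for which $Z$ is high or low, and let $G_Z=H_Z-K_Z$.
Then the probability that (\ref{arcs}) holds and $X(V)=N$ is
\begin{equation}
\label{circle}
 \Bigl(\rho_n*G_{V\setminus\{n\}}-\sum_{\mathrm{arcs}\ U\ni n}K_U*G_{V\setminus U}\Bigr)(N).
\end{equation}
The computation takes $O(n^3N^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Concavity gives $F(t)=\min\{F_+(t),F_-(\Lambda-t)\}$.
When $x(V)=N$, we have $w(V\setminus Z)=-w(Z)$.
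Then $x(Z)>f(\lambda(Z))$ exactly when $Z$ is high or $V\setminus Z$ is low.
So (\ref{arcs}) says that no arc is violated.

Now let $x$ be arbitrary, and let $\cA$ be a connected family of minimal violated arcs.
We prove two statements.
\begin{itemize}
\item[(a)] If the union of $\cA$ is not $V$, then it is a violated arc.
\item[(b)] If $x(V)=N$, then the union of $\cA$ is not $V$.
\end{itemize}

Let $Z\in\cA$ be high, and let $A$ be a proper nonempty initial or final segment of $Z$.
The arc $Z\setminus A$ is not violated, so
\[
 w(Z\setminus A)\le F_+(\lambda(Z\setminus A))\le F_+(\lambda(Z))<w(Z).
\]
Thus $w(A)>0$, and also $w(Z)>0$.
For a low member, all these sums are negative.
If two distinct members meet, then neither contains the other, so some initial segment of one is a final segment of the other.
They are therefore both high or both low.
By connectedness all members have the same type, and by symmetry we may take them to be high.

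If their union is not $V$, it is an arc, and the arcs inside it are the intervals of a line.
Proposition \ref{prop:union}, applied to $w$ and the thresholds $F_+(\lambda(\cdot))$, shows that the union is high.
This proves (a).

Suppose that the union is $V$.
The members have distinct first points.
Cut the circle just before each of these points, and let $A$ be the piece that begins at the first point of $Z\in\cA$.
If a point of $A$ were outside $Z$, the member covering that point would contain $Z$, contrary to minimality.
So $A$ is an initial segment of $Z$, and $w(A)>0$.
Summing over the pieces gives $w(V)>0$.
This proves (b).

The identity (\ref{cluster}) remains valid for the present notion of violation.
With (a) in place of Proposition \ref{prop:union}, the proof of Theorem \ref{thm:recursive} shows that the computed tables are the expectations $G_Z$ and $\widetilde K_Z$ used there.
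Finally, take $W=V$ and $v=n$ in (\ref{cluster}).
By (b), $\kappa_V=0$ when $x(V)=N$, and taking expectations gives (\ref{circle}).
There are $O(n^2)$ arcs, with $O(n)$ convolutions each.
\end{proof}

For exact arithmetic with Kulldorff's statistic, replace $f$ by the least concave majorant of $(0,0)$, $(\Lambda,N)$ and the accepted points $(\lambda(Z),y)$, where $Z$ is an arc and $y\in\{0,\ldots,N\}$.
This function lies between $mt$ and $f(t)$, and defines the same event.
For rational baselines, it is piecewise linear with rational vertices.

\section{Windows of bounded length}
\label{sec:hard}

The intervals of length at most $L$ are not closed under unions.
The next theorem shows that removing the long windows makes the problem harder.
In particular, unless $\mathrm{FP}=\#\mathrm{P}$, the algorithm of \cite{Kuriki-etal15} for this family cannot be replaced by one that is polynomial in $L$ as well as in $n$ and $N$.

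\begin{theorem}
\label{thm:hard}
The following problem is \#P-hard under polynomial-time Turing reductions.
The input consists of positive rational baselines $\lambda_1,\ldots,\lambda_n$, integers $N$ and $L$ in unary, and a rational number $e^c>1$.
The output is the null probability, given $N$, that the score (\ref{kulldorff}) is at most $c$ on every interval of length at most $L$.
\end{theorem}

We use an auxiliary counting problem.
A \emph{grid system} has variables $u_{ij}\in\{0,1\}$ in $R\ge2$ rows and $J\ge2$ columns, and a set $E$ of links.
Each link is either vertical, $(i,j)\to(i+1,j)$, or horizontal, $(i,j)\to(i,j+1)$.
No two horizontal links share a point.
A subset $E_0\subset E$ is marked.
A \emph{solution} satisfies $u_\alpha\le u_\beta$ for every link $\alpha\to\beta$, with equality on the marked links.

\begin{proposition}
\label{prop:grid}
Counting the solutions of a grid system is \#P-hard.
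\end{proposition}

\begin{proof}
Counting independent sets in planar bipartite graphs of maximum degree four is \#P-complete \citep{Vadhan01}.
Take such a graph, with parts $A$ and $B$.
Encode a vertex set $I$ by $u_a=\1\{a\in I\}$ on $A$ and $u_b=\1\{b\notin I\}$ on $B$.
Then $I$ is independent exactly when $u_a\le u_b$ for every edge $ab$.

A planar graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths \citep{Tamassia-Tollis89}.
Magnify the drawing by a constant and insert small detours, so that each path has a downward step when followed from $A$ to $B$.
Make one such step of each path an unmarked link, and make all its other steps marked links.
The number of solutions is the number of independent sets times $2^r$, where $r$ is the number of unused grid points.

To separate the horizontal links, replace each row by two copies joined by marked vertical links.
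Put a link from column $j$ to column $j+1$ in the first copy if $j$ is odd, and in the second if $j$ is even.
The number of solutions is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given a grid system, put
\[
 N=RJ,\qquad L=J(2R+1),\qquad n=RL+1.
\]

\medskip\noindent\emph{Step 1: Arranging the cells.}
The time axis consists of $R$ consecutive rows of $L$ cells, followed by one last cell.
Each row consists of $J$ blocks of $2R+1$ cells.
Put $s_{1j}=1$.
Put $s_{i+1,j}=s_{ij}$ if the link $(i,j)\to(i+1,j)$ is present, and $s_{i+1,j}=s_{ij}+1$ otherwise.

In block $(i,j)$, the cells at positions $2s_{ij}-1$ and $2s_{ij}$ are \emph{active}, and are called \emph{early} and \emph{late}.
The final cell of the block is a \emph{wall}, unless the link $(i,j)\to(i,j+1)$ is present.
All other cells of the block are \emph{idle}.
Each row ends in a wall, and an interval without a wall has at most four active cells.

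\medskip\noindent\emph{Step 2: Choosing the level.}
Let $C=10n(J+1)^2$ and $e^c=2^C$.
A window with baseline fraction $p$ and $k$ cases is violated exactly when $p<q_k$, with $q_k$ as in (\ref{q}).
If $q_k\le p<q_{k+1}$, the window therefore tolerates at most $k$ cases, and we say that it has \emph{capacity} $k$.

For $p\le1/2$ and $p<k/N$, formula (\ref{kulldorff}) gives $|\Phi(p,k)-k\log(1/p)|\le N\log2$.
Consequently
\[
 2^{-(C+N)/k}\le q_k\le2^{-(C-N)/k},\qquad 1\le k\le J+1.
\]
For $1\le k\le J$, this implies $\log_2(q_{k+1}/q_k)\ge C/(k(k+1))-2N\ge8n$.
In particular,
\begin{equation}
\label{gaps}
 q_{k+1}\ge100\,n\,q_k\quad(1\le k\le J),\qquad q_{J+1}<0.01.
\end{equation}

\medskip\noindent\emph{Step 3: Choosing the baselines.}
Give the last cell baseline $1$.
Give the walls a fixed baseline in $[2q_J,3q_J]$, and the idle cells a fixed baseline in $(0,q_1/n)$.
For a block $\alpha$, let $\varepsilon_\alpha\in[-2,2]$ be the number of marked links entering $\alpha$ minus the number leaving it.
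Give its early cell baseline $a$ and its late cell baseline $at^{\varepsilon_\alpha}$, where
\begin{equation}
\label{box}
 0.39\,q_2\le a\le0.41\,q_2,\qquad 0.99\le t\le1.
\end{equation}
Rational numbers of polynomial length in these ranges are found by bisection.

By (\ref{gaps}), the baselines other than the last sum to at most $3nq_J<q_{J+1}$.
Hence $1\le\Lambda\le1.01$.
Each active cell has a baseline fraction in $[0.37q_2,0.42q_2]$, and the idle cells together have a fraction less than $q_1\le0.01q_2$.
A window containing the last cell has $p>1/2$, so its score is at most $N\log2$ and it is never violated.
The other windows have the following capacities.
\begin{center}
\begin{tabular}{lcc}
\hline
content of the window & range of $p$ & capacity\\
\hline
idle cells only & $(0,q_1)$ & $0$\\
no wall, one or two active cells & $(q_1,q_2)$ & $1$\\
no wall, three or four active cells & $(q_2,q_3)$ & $2$\\
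at least one wall & $(q_J,q_{J+1})$ & $J$\\
\hline
\end{tabular}
\end{center}
The set $\Omega$ of accepted count vectors is thus the same for all $(a,t)$ in (\ref{box}).

\medskip\noindent\emph{Step 4: Identifying the accepted configurations.}
Consider $x\in\Omega$ with all $N$ cases in active cells.
The two active cells of a block form a window of capacity one, and there are $N$ blocks.
So every block has exactly one case.
Put $u_{ij}=1$ if the case in block $(i,j)$ is late, and $u_{ij}=0$ if it is early.
We determine which arrays $u$ are accepted.

A window without a wall is violated only when its active cells are the late cell of one block and the early cell of the next, and both are occupied.
Such a window exists exactly for the horizontal links.
This gives the condition $u_{ij}\le u_{i,j+1}$ on these links.

For windows with a wall, it suffices to check those of length $L$ that avoid the last cell, all of which have capacity $J$.
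A complete row has $J$ cases.
A window made of the positions after $\tau$ in row $i$ and the positions up to $\tau$ in row $i+1$ has $J+\nu_{i+1}(\tau)-\nu_i(\tau)$ cases.
Here $\nu_i(\tau)$ counts the cases of row $i$ up to position $\tau$.
This exceeds $J$ for some $\tau$ exactly when, for some $j$, the case in block $(i+1,j)$ has a smaller position than the case in block $(i,j)$.
By the choice of $s_{ij}$, that happens exactly when the vertical link is present and $u_{ij}>u_{i+1,j}$.

Thus $u$ is accepted if and only if $u_\alpha\le u_\beta$ on all links $\alpha\to\beta$.

\medskip\noindent\emph{Step 5: Interpolation.}
The acceptance probability, multiplied by $\Lambda^N$, is
\[
 \sum_{x\in\Omega}\frac{N!}{\prod_ix_i!}\prod_i\lambda_i^{x_i}.
\]
This is a polynomial in $a$ of degree at most $N$, and a Laurent polynomial in $t$ with exponents in $[-2N,2N]$.
Its coefficients are recovered from $(N+1)(4N+1)$ evaluations in (\ref{box}).
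By Step 4, the coefficient of $a^N$ is $N!\sum_ut^{D(u)}$, summed over the accepted arrays, where
\[
 D(u)=\sum_\alpha\varepsilon_\alpha u_\alpha=\sum_{(\alpha\to\beta)\in E_0}(u_\beta-u_\alpha).
\]
Each term of the last sum is nonnegative.
So the coefficient of $a^Nt^0$ is $N!$ times the number of solutions of the grid system.
The theorem follows from Proposition \ref{prop:grid}.
\end{proof}

\section{Illustrative computations}
\label{sec:examples}

\subsection{A small example}

Let $n=N=6$, $\lambda_i\equiv1$ and $c=2$.
By (\ref{kulldorff}), the largest accepted counts for the lengths $1,\ldots,6$ are $3,4,5,5,6,6$.
These integers do not form a concave sequence, but they are the integer parts of one, which is all we need.
Take $\rho(y)=1/y!$, so that $y!\,G_\ell(y)$ counts the accepted assignments of $y$ labeled cases to $\ell$ cells.
Table \ref{tab:example} shows the output of (\ref{iid}).

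\begin{table}[ht]
\caption{Values of $y!\,H_\ell(y)$. Bold entries form $K_\ell$, and the others form $G_\ell$.}
\label{tab:example}
\begin{center}
\begin{tabular}{c|rrrrrrr}
\hline
$\ell\backslash y$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
1 & 1 & 1 & 1 & 1 & \textbf{1} & \textbf{1} & \textbf{1}\\
2 & 1 & 2 & 4 & 8 & 14 & \textbf{20} & \textbf{20}\\
3 & 1 & 3 & 9 & 27 & 78 & 170 & \textbf{230}\\
4 & 1 & 4 & 16 & 64 & 252 & 900 & \textbf{2240}\\
5 & 1 & 5 & 25 & 125 & 620 & 2940 & 7610\\
\hline
\end{tabular}
\end{center}
\end{table}

Since $\rho-K_1=G_1$, the last step is
\begin{align*}
 6!\,G_6(6)&=6!\,(G_1*G_5-K_2*G_4-K_3*G_3-K_4*G_2)(6)\\
 &=37050-500-230-2240=34080.
\end{align*}
The scan statistic therefore exceeds $2$ with probability $1-34080/6^6=131/486$.

\subsection{Operation counts for the trisomy data}

The monthly trisomy counts analyzed by \cite{Kuriki-etal15} have $n=24$, $N=62$ and equal baselines.
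Their analysis uses windows of at most five months, for which their formula gives about $2\times10^9$ summations.
With all intervals, it gives $\binom{85}{23}>10^{20}$.
For all intervals, (\ref{iid}) needs at most
\[
 \binom{25}{2}\binom{64}{2}=604{,}800
\]
multiplications.
These figures are operation counts; we do not report an implementation.

\section{Summary and additional remarks}
\label{sec:summary}

For an intersecting family with submodular thresholds, two one-dimensional tables per window determine the probability of no violation.
This gives exact $p$-values and exact conditional power in polynomial time for Kulldorff's scan over all intervals, over all arcs, and over the connected subsets of a tree with a bounded number of leaves.
With a maximum window length and unequal baselines, the same problem is \#P-hard.

Discs and connected regions on a planar map generally do not form intersecting families.
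When such windows are small, the chordal graph method remains the appropriate exact tool.
Enlarging a family to an intersecting one gives a conservative $p$-value, although the number of windows may grow greatly.

The recursion involves subtractions.
This causes no difficulty in exact arithmetic, even for very small $p$-values.
We have not analyzed its behavior in floating-point arithmetic, or the quadrature error for normal and gamma observations.

Finally, the proof of Theorem \ref{thm:hard} uses very unequal baselines and a bound on the number of cells in a window.
It leaves open the complexity for bounded windows with equal baselines, and for the common rule that a window contains at most half of the total baseline.

\end{document}
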